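\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\title{Polynomial-Time Evaluation of Decision Rule Systems:\\ When a Polylogarithmic Overhead in Depth Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To apply a system of $m$ decision rules to an input, one has to choose which attributes to query. We show that in several basic cases this choice can be made in polynomial time and almost optimally. Suppose that attributes may take values that do not occur in the rules. Then a deterministic algorithm finds a realizable rule, or proves that there is none, within a factor $O(\log^2 m)$ of the minimum depth of a decision tree. This covers all monotone DNFs. Under the same assumption, a zero-error randomized algorithm finds all decisions with expected overhead $O(\log^5 m)$. For arbitrary finite sets of values, a randomized algorithm has expected overhead $O(\log^2 m)$ on every input without realizable rules. These guarantees hold even in comparison with bounded-error randomized trees. As a consequence of their proofs, the randomized and quantum query complexities of any Boolean function with an $m$-term DNF satisfy $R=O(Q^2\log^2 m)$. If only values occurring in the rules are allowed and a realizable rule must be exhibited, then no deterministic polynomial-time algorithm has overhead $n^{1-\varepsilon}$, where $n$ is the number of attributes, unless $\mathrm{P}=\mathrm{NP}$.
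\end{abstract}

\section{Introduction\label{S1}}

Decision rule systems and decision trees are two standard descriptions of a classifier. A tree contains information that a rule system lacks: it says which attribute to examine next. A good tree for a given system can be too large to write down. One therefore asks for an efficient algorithm that builds only the path followed by the current input. Three lines of earlier work bear on this question.

\begin{itemize}
\item Durdymyradov and Moshkov \cite{DM1} defined six problems for a rule system, bounded the minimum depth $h$ of trees solving them, and raised the question of building a single path. The polynomial-time algorithms obtained afterwards \cite{DM2,DM3} guarantee a power of $h$. For example, \cite{DM3} finds all realizable rules with $h^3\ln(k+1)+h$ queries, where $k$ is the maximum number of values of an attribute in the rules. The classical argument of \cite{BI,HH,Tardos} leads to quadratic bounds.

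\item For sequential evaluation of Boolean formulas, logarithmic approximation is possible when the task reduces to a submodular covering problem with a small goal value \cite{DHK,GB}. This happens, in particular, when both a DNF and a CNF are given \cite{DHK,KKM}. For a monotone DNF alone, the ratios for expected cost in \cite{AHKU} are exponential in the length of the terms or at least linear in their number. The worst-case problem is studied in \cite{AA}, where its complexity for monotone DNFs is left open.

\item The deterministic, randomized and quantum query complexities of a total Boolean function satisfy $D=O(R^3)$ \cite{Nisan}, recently improved to $D=O(R^{2.943})$ \cite{Kothari}, and $D=O(Q^4)$ \cite{ABKRT}. The value $D$ can be nearly quadratic in $R$ \cite{ABBLSS}. The value $R$ can be more than quadratic \cite{ABK}, and even nearly quartic \cite{OpenAI}, in $Q$.
\end{itemize}

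We use the problems of \cite{DM1}. A rule is realizable for an input if its left-hand side is true. The problem $SR$ asks for one realizable rule or a proof that none exists. The problem $AD$ asks for one realizable rule for each decision that has one, and $AR$ asks for all realizable rules. In these three problems, attributes take only values that occur in the rules. In the extended problems $ESR$, $EAD$ and $EAR$, other values are allowed too. For a system of $m$ rules over $n$ attributes, we prove the following.

\begin{itemize}
\item A deterministic polynomial-time algorithm solves $ESR$ within a factor $O(\log^2 m)$ of the minimum depth. To our knowledge, no polylogarithmic guarantee was known even for monotone DNFs.

\item A zero-error randomized polynomial-time algorithm solves $EAD$ and $EAR$ with expected overhead $O(\log^5 m)$.

\item For any finite sets of values, a randomized polynomial-time algorithm has expected overhead $O(\log^2 m)$ on each input without realizable rules. In Boolean terms, it verifies that a hidden assignment satisfies a given CNF with nearly the optimal worst-case number of queries.

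\item For $SR$ and $AD$, overhead $n^{1-\varepsilon}$ cannot be achieved in deterministic polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

The three upper bounds remain true when the competitor is a bounded-error randomized tree that need not exhibit any rule. Their proofs also show that $R=O(Q^2\log^2 m)$ for every Boolean function with an $m$-term DNF, and that $D=O(R\log^2 m)$ if the DNF is monotone. Thus, up to logarithmic factors, quantum speedup for DNFs of polynomial size is at most quadratic.

The lower bounds used in \cite{DM1,DM3} are based on quantities such as the length of a rule and the size of a node cover. Both can be as small as the square root of the depth. We replace them by a parameter defined through random inputs with independent attributes. When this parameter is small, there is an attribute or a rule that is cheap, in a sense defined below. The deterministic algorithm tests the conditions of a cheap rule starting with the \emph{rarest} one. The later a test fails, the more rules the failure eliminates, and this pays for all the tests that succeeded.

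The rest of the paper has five sections. Section \ref{S2} gives the definitions, and Section \ref{S3} proves the properties of the new parameter. Sections \ref{S4} and \ref{S5} contain the upper and the lower bounds. Section \ref{S6} lists open questions.

\section{Main Definitions and Notation\label{S2}}

The first two subsections adapt notions from \cite{DM1}. The third introduces the quantities used by our algorithms.

\subsection{Decision Rule Systems}

A \emph{decision rule} $r$ has the form $(a_1=\delta_1)\wedge\cdots\wedge(a_d=\delta_d)\rightarrow\sigma$, where the attributes $a_i$ are distinct. The equations are the \emph{conditions} of $r$, their set is denoted by $K(r)$, and $\sigma$ is the \emph{decision} of $r$. A \emph{system} $S$ is a finite nonempty set of rules. Let $n(S)$ be the number of its attributes, and let $V_S(a)$ be the set of values of $a$ that occur in $S$. Throughout the paper,
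\[
m=|S|,\qquad L=\lceil\log_2(4m)\rceil .
\]

\begin{definition}
A \emph{domain} for $S$ is a finite product $V=\prod_a V_a$, indexed by a set that includes all attributes of $S$, where each $V_a$ is finite, $V_S(a)\subseteq V_a$, and $|V_a|\ge2$. It is \emph{extended} if each $V_a$ contains a value $\ast\notin V_S(a)$. The elements of $V$ are called \emph{inputs}.
\end{definition}

A rule is \emph{realizable} for an input $x$ if all its conditions are true for $x$. Let $f_{S,V}(x)=1$ if some rule of $S$ is realizable for $x\in V$, and $f_{S,V}(x)=0$ otherwise.

Put $EV(S)=\prod_a(V_S(a)\cup\{\ast\})$ and $V(S)=\prod_aV_S(a)$. The first product is an extended domain. The second becomes a domain after we erase the attributes that have only one value, which do not affect $f_{S,V}$. A DNF is a system on the domain $\{0,1\}^n$. If the DNF is monotone, this domain is extended, with $0$ in the role of $\ast$.

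During a computation on $x$, an attribute $a$ is \emph{known} if it has been queried. We then also call the equation $a=x_a$ known. An equation $a=\delta$ \emph{rejects} a rule that has a condition $a=\delta'$ with $\delta'\ne\delta$.

\begin{definition}
A rule is \emph{alive} if no known equation rejects it, and \emph{rejected} otherwise. Its conditions on unknown attributes are \emph{open}. An alive rule without open conditions is \emph{confirmed}. A rule is \emph{settled} if it is rejected or some rule with the same decision is confirmed.
\end{definition}

On inputs from $V(S)$, the problem $SR(S)$ is solved when some rule is confirmed or all rules are rejected. The problem $AD(S)$ is solved when all rules are settled, and $AR(S)$ is solved when every rule is confirmed or rejected. The problems $ESR(S)$, $EAD(S)$ and $EAR(S)$ are defined in the same way on $EV(S)$. Giving each rule its own decision turns $EAR$ into a special case of $EAD$.

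\subsection{Decision Trees}

Each working node of a decision tree queries an attribute and has one outgoing edge for each of its values. The \emph{depth} is the largest number of queries on a path. For each of the six problems $C$, let $h_C(S)$ be the minimum depth of a tree that solves $C(S)$ on all inputs. Our algorithms receive $S$ and $V$ explicitly and learn $x$ by queries. Their running time is measured in the length of the description of $S$ and of the sets $V_a$. A deterministic algorithm \emph{models} the tree formed by its computations. Randomized algorithms may make choices with rational probabilities.

For a function $f$, let $D(f)$ be the minimum depth of a tree computing $f$. Let $R(f)$ and $Q(f)$ be the minimum worst-case numbers of queries of randomized and quantum algorithms that compute $f$ with error at most $1/3$ on every input. Running time is unrestricted here. Let $F_S$ map $x\in EV(S)$ to the set of decisions of the rules realizable for $x$. Clearly,
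\[
R(f_{S,EV(S)})\le h_{ESR}(S),\qquad R(F_S)\le h_{EAD}(S).
\]

\subsection{Prices and the Parameter $z$}

Let $\mu$ assign nonnegative weights to the rules of $S$. Denote by $w_\mu(a,\delta)$ the total weight of the rules rejected by $a=\delta$. We use the convention $1/0=\infty$.

\begin{definition}
The \emph{prices} of an unknown attribute $a$ and of an open condition $a=\delta$ are
\[
\pi_\mu(a)=\frac1{\min_{\gamma\in V_a}w_\mu(a,\gamma)},\qquad
\pi_\mu(a=\delta)=\frac1{\min_{\gamma\in V_a\setminus\{\delta\}}w_\mu(a,\gamma)}.
\]
The price $\pi_\mu(r)$ of an alive rule is the sum of the prices of its open conditions. Its \emph{reduced price} $\pi'_\mu(r)$ is the same sum without the $L$ largest summands, and is $0$ if there are at most $L$ summands.
\end{definition}

A query to $a$ always rejects weight at least $1/\pi_\mu(a)$. If a condition $e$ is tested and turns out to be false, then weight at least $1/\pi_\mu(e)$ is rejected.

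Let $\nu=\prod_a\nu_a$ be a product distribution on $V$, and let $\nu(r)$ be the probability that $r$ is realizable. We call $\nu$ \emph{safe} if $\nu(r)\le1/(4m)$ for all $r\in S$. For a probability distribution $\mu$ on $S$, put
\[
\rho_a(\nu,\mu)=\sum_{\delta\in V_a}\nu_a(\delta)\,w_\mu(a,\delta),\qquad \rho(\nu,\mu)=\max_a\rho_a(\nu,\mu).
\]

\begin{definition}
The parameter $z(S,V)$ is the supremum of the number $1$ and the numbers $1/\rho(\nu,\mu)$, over all safe $\nu$ and all probability distributions $\mu$ on $S$.
\end{definition}

\begin{exmp}
Let $S$ consist of $t\ge3$ rules of length $t$ on disjoint sets of attributes, and let $V=EV(S)$. Every input has a certificate of size $t$, but $h_{ESR}(S)=t^2$. The distribution with $\nu_a(\ast)=\ln(4t)/t$ for all $a$ is safe. With uniform $\mu$, it gives $z(S,V)\ge t^2/\ln(4t)$.
\end{exmp}

\begin{remark}
If $\nu$ is concentrated on one input, then $1/\rho$ is the value of a fractional packing of sensitive blocks, as in \cite{Aaronson,Tal}. The example shows what is gained by allowing product distributions.
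\end{remark}

\section{Auxiliary Statements\label{S3}}

We first show that $z$ bounds query complexity from below, and then that a small $z$ forces a small price.

The first two proofs use the same experiment. Fix a safe $\nu$ and a distribution $\mu$, and write $f=f_{S,V}$. Draw $x\sim\nu$ and $r\sim\mu$ independently. Obtain $y$ from $x$ by giving the attributes of $r$ the values required by $r$. Then
\[
f(y)=1,\qquad \Pr[f(x)=1]\le 1/4,\qquad \Pr[x_a\ne y_a]=\rho_a(\nu,\mu).
\]

\begin{lemma}\label{L1}
$z(S,V)\le\max\{1,6R(f_{S,V})\}$.
\end{lemma}

\begin{proof}
Consider a randomized algorithm for $f$ with at most $q$ queries. It outputs $1$ on $x$ with probability at most $\frac14+\frac34\cdot\frac13=\frac12$, and on $y$ with probability at least $\frac23$. Run it on both inputs with the same random choices. The outputs can differ only if, on $x$, it queries some $a$ with $x_a\ne y_a$.

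Whether $a$ is ever queried on $x$ depends only on the random choices and on the other coordinates of $x$. Whether $x_a\neq y_a$ depends only on $x_a$ and $r$. These events are independent, so
\[
\frac16\le\sum_a\Pr[a\text{ is queried on }x]\,\rho_a(\nu,\mu)\le q\,\rho(\nu,\mu).\qedhere
\]
\end{proof}

\begin{lemma}\label{L2}
If $f_{S,V}$ is not constant, then $z(S,V)=O(Q(f_{S,V})^2)$.
\end{lemma}

\begin{proof}
We use the adversary method \cite{Ambainis} in its spectral form, which is valid over any finite alphabet \cite{BSS,SS}. Let $\Gamma$ be a nonzero nonnegative matrix with rows indexed by $f^{-1}(0)$ and columns by $f^{-1}(1)$. Let $\Gamma_a$ be obtained by replacing with zeros the entries whose two inputs agree at $a$. Then $Q(f)=\Omega(\|\Gamma\|/\max_a\|\Gamma_a\|)$.

Let $P$ be the joint distribution of $(x,y)$, and let $\nu'$ be the distribution of $y$. Put $\Gamma[u,v]=P(u,v)/\sqrt{\nu(u)\nu'(v)}$, with $0/0=0$. Testing on the vectors $\sqrt\nu$ and $\sqrt{\nu'}$ gives $\|\Gamma\|\ge\Pr[f(x)=0]\ge3/4$.

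The norm $\|\Gamma_a\|$ is at most the maximum of $\mathbb E[g(x)g'(y)\mathbf 1_{x_a\ne y_a}]$ over nonnegative functions with $\mathbb E\,g(x)^2\le1$ and $\mathbb E\,g'(y)^2\le1$. Let $X_\gamma$ be the event $x_a=\gamma$, and let $Y_\delta$ be the event $(a=\delta)\in K(r)$. Put
\[
A_\gamma=\mathbb E[g(x)^2\mathbf 1_{X_\gamma}],\qquad B_\delta=\mathbb E[g'(y)^2\mathbf 1_{Y_\delta}].
\]
The event $x_a\ne y_a$ is the disjoint union of the events $X_\gamma\cap Y_\delta$ with $\gamma\ne\delta$. Since $r$ is independent of $x$, we have $\mathbb E[g(x)^2\mathbf 1_{X_\gamma\cap Y_\delta}]=A_\gamma\Pr[Y_\delta]$. On $Y_\delta$ the input $y$ does not depend on $x_a$, so $\mathbb E[g'(y)^2\mathbf 1_{X_\gamma\cap Y_\delta}]=B_\delta\Pr[X_\gamma]$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\mathbb E[g(x)g'(y)\mathbf 1_{x_a\ne y_a}]
&\le\sum_{\gamma\ne\delta}\sqrt{A_\gamma B_\delta\Pr[X_\gamma]\Pr[Y_\delta]}\\
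&\le\Big(\sum_{\gamma,\delta}A_\gamma B_\delta\Big)^{1/2}\sqrt{\rho_a(\nu,\mu)}\le\sqrt{\rho(\nu,\mu)}.
\end{align*}
Hence $Q(f)=\Omega(\rho(\nu,\mu)^{-1/2})$. Also $Q(f)\ge1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{L3}
Let $z=z(S,V)$. Consider any moment of a computation, and let $\mu$ be a probability distribution on the alive rules. Suppose that $\pi_\mu(a)>2z$ for every unknown attribute $a$. Then

(a) There is an alive rule $r$ with $\pi'_\mu(r)\le2zL$.

(b) If $V$ is extended, there is an alive rule $r$ with $\pi_\mu(r)\le4zL$.
\end{lemma}

\begin{proof}
For each unknown $a$, choose a value $\delta_a$ that minimizes $w_\mu(a,\cdot)$. By assumption, $w_\mu(a,\delta_a)<1/(2z)$. In each part we build a product distribution $\nu$ that gives every known attribute its known value. For these attributes, $\rho_a(\nu,\mu)=0$.

(a) For unknown $a$, let $\delta'_a$ minimize $w_\mu(a,\cdot)$ among the values other than $\delta_a$, and put $u_a=w_\mu(a,\delta'_a)$. Let $a$ take the value $\delta'_a$ with probability $p_a=\min\{1/2,1/(2zu_a)\}$, and the value $\delta_a$ otherwise. Then
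\[
\rho_a(\nu,\mu)\le w_\mu(a,\delta_a)+p_au_a<1/z .
\]
By the definition of $z$, the distribution $\nu$ is not safe. So some rule $r$ has $\nu(r)>1/(4m)\ge2^{-L}$. This rule is alive, and fewer than $L$ of its open conditions have probability at most $1/2$. Each of the other open conditions has the form $a=\delta_a$ with $p_a<1/2$, and its price is $1/u_a=2zp_a$. Over these conditions $\prod(1-p_a)>2^{-L}$, whence $\sum p_a<L$. Therefore $\pi'_\mu(r)\le2zL$.

(b) The number $W_a=w_\mu(a,\ast)$ is the weight of all rules that contain $a$. It is the largest of the numbers $w_\mu(a,\cdot)$, so we may take $\delta_a\ne\ast$. A rule containing $a$ is rejected by at least one of any two different values of $a$. Hence, for $\gamma\ne\delta_a$,
\[
2w_\mu(a,\gamma)\ge w_\mu(a,\gamma)+w_\mu(a,\delta_a)\ge W_a .
\]
It follows that $\pi_\mu(a=\delta_a)\le2/W_a$.

Let $a$ take the value $\ast$ with probability $p_a=\min\{1,1/(2zW_a)\}$, and the value $\delta_a$ otherwise. Again $\rho(\nu,\mu)<1/z$, and some alive rule $r$ has $\nu(r)>2^{-L}$. No rule uses $\ast$. So every open condition of $r$ has the form $a=\delta_a$ with $p_a<1$, and its price is at most $2/W_a=4zp_a$. As before $\sum p_a<L$, and $\pi_\mu(r)\le4zL$.
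\end{proof}

The last statement is the usual estimate for greedy covering \cite{Chvatal}.

\begin{lemma}\label{L4}
Let elements be removed in several steps from a set of size $m$, and let $g_i$ be the fraction of the remaining elements removed at step $i$. Then $\sum_ig_i\le L-1$.
\end{lemma}

\begin{proof}
If a step removes $j$ of $N$ elements, then $j/N\le\frac1N+\cdots+\frac1{N-j+1}$. Hence $\sum_ig_i\le1+\frac12+\cdots+\frac1m\le1+\ln m\le L-1$.
\end{proof}

\section{Upper Bounds\label{S4}}

We analyze three algorithms and then collect the results. None of the algorithms needs to know $z$. Ties are broken in a fixed order.

\subsection{Bound for the Problem $ESR$}

\emph{Algorithm $\mathcal A_1$.} Repeat the following round until some rule is confirmed or all rules are rejected. Compute the prices for the uniform distribution on the alive rules. Choose an unknown attribute or an alive rule of the smallest price. If it is an attribute, query it. If it is a rule, test its open conditions in order of nonincreasing price, and end the round at the first false condition.

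\begin{lemma}\label{L5}
On an extended domain $V$, the algorithm $\mathcal A_1$ runs in polynomial time and makes at most $4z(S,V)L^2$ queries.
\end{lemma}

\begin{proof}
Every round queries a new attribute, so the time is polynomial. Put $H=4z(S,V)L$. By Lemma \ref{L3}(b), the price chosen in each round is at most $H$.

A round that chooses an attribute makes one query and rejects at least a fraction $1/H$ of the alive rules. Suppose that a round chooses a rule $r$, tests its conditions $e_1,\ldots,e_j$, and finds $e_j$ false. Because of the order of the tests,
\[
j\,\pi(e_j)\le\pi(e_1)+\cdots+\pi(e_j)\le H .
\]
So this round makes $j$ queries and rejects at least a fraction $1/\pi(e_j)\ge j/H$ of the rules that were alive at its start. By Lemma \ref{L4}, all rounds of these two kinds make at most $H(L-1)$ queries together.

At most one round finds all conditions of its rule true. Every condition has price at least $1$, so this round makes at most $H$ queries. The total is at most $HL$.
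\end{proof}

\subsection{Bound for Arbitrary Domains}

Without the value $\ast$, Lemma \ref{L3} allows a rule to have a few very expensive conditions. We test these conditions outright and only sample the others.

\emph{Algorithm $\mathcal A_2$.} Proceed as in $\mathcal A_1$, but use the reduced prices of rules. Suppose that a rule $r$ is chosen, and let $e_1,e_2,\ldots$ be its open conditions in order of nonincreasing price. Test every $e_i$ with $i\le2L$. Test each $e_i$ with $i>2L$ independently with probability $L\pi(e_i)/\pi'(r)$. This number is at most $1$, since $\pi'(r)\ge\pi(e_{L+1})+\cdots+\pi(e_{2L})\ge L\pi(e_i)$.

\begin{lemma}\label{L6}
On any domain $V$, the algorithm $\mathcal A_2$ runs in polynomial time and ends with a confirmed rule or with all rules rejected. If $f_{S,V}(x)=0$, then its expected number of queries on $x$ is at most $6z(S,V)L^2$.
\end{lemma}

\begin{proof}
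The first statement holds because every round queries a new attribute. Fix $x$ with $f_{S,V}(x)=0$, and put $z=z(S,V)$ and $H=2zL$. By Lemma \ref{L3}(a), the price chosen in each round is at most $H$. A round that chooses a rule makes at most $3L$ queries in expectation.

Every rule has a condition that is false for $x$, and all false conditions of an alive rule are open. Call a round \emph{exceptional} if it chooses a rule whose false conditions all lie among $e_1,\ldots,e_{2L}$. This property is determined before the random choices of the round are made.

Let $r_1,\ldots,r_t$ be the rules chosen in the exceptional rounds. The attributes of the false conditions of $r_i$ are unknown before its round and known after it. Hence these $t$ sets of attributes are pairwise disjoint. Let $\mu$ be uniform on $r_1,\ldots,r_t$, and let $\nu$ be concentrated on $x$. Then $\nu$ is safe and $\rho(\nu,\mu)\le1/t$. Thus $t\le z$ in every run.

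Now consider a round that is not exceptional, and let $g$ be the fraction of the alive rules that it rejects. If it chooses an attribute, then $g\ge1/H$. If it chooses a rule $r$, then some $e_i$ with $i>2L$ is false, and
\[
\mathbb E\,g\ge\frac{L\pi(e_i)}{\pi'(r)}\cdot\frac1{\pi(e_i)}\ge\frac LH .
\]
In both cases, given the past, the expected number of queries in the round is at most $3H\,\mathbb E\,g$. Summing over all rounds and using Lemma \ref{L4}, we obtain the bound $3Lz+3H(L-1)\le6zL^2$.
\end{proof}

\subsection{Bound for the Problem $EAD$}

In this problem, confirming a rule settles only one decision, so the confirmed rules have to share attributes. We repeatedly move the weight of each decision to a cheap rule with this decision. Sampling ensures that most of these rules are realizable.

Let $V=EV(S)$. The algorithm keeps weights $\lambda$ on the rules, with total at most $1$. The weight of a rule is set to zero as soon as the rule is rejected, and the weights are not renormalized within a phase. Let $\lambda(\sigma)$ be the total weight of the rules with decision $\sigma$. Let $W_\lambda(a)=w_\lambda(a,\ast)$ be the total weight of the rules containing $a$.

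A \emph{phase} has a positive integer parameter $s$. Put $H=16sL^2$ and $T=4LH$. Start with the uniform distribution $\lambda$ on the unsettled rules, and perform the following \emph{stage} $L$ times.

\begin{enumerate}
\item Draw $\tau$ uniformly from $\{0,\ldots,T-1\}$.
\item For $t=0,\ldots,\tau$:
\begin{enumerate}
\item[(i)] While some unknown attribute $a$ has $\pi_\lambda(a)\le H$, query it.
\item[(ii)] For each $\sigma$ with $\lambda(\sigma)>0$, choose an alive rule $r_\sigma$ with decision $\sigma$ and $\pi_\lambda(r_\sigma)\le H$, if there is one. Call it the \emph{candidate} of $\sigma$.
\item[(iii)] If $t<\tau$, select at most one pair $(\sigma,e)$, where $e$ is an open condition of $r_\sigma$, and test $e$. The pair is selected with probability $\lambda(\sigma)\pi_\lambda(e)/H$.
\end{enumerate}
\item Let $\lambda'$ give weight $\lambda(\sigma)$ to each current candidate $r_\sigma$, and weight $0$ to all other rules. Form the set of unknown attributes with $W_{\lambda'}(a)>W_\lambda(a)/2$. Replace $\lambda$ by $\lambda'$ and query this set.
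\end{enumerate}

\begin{lemma}\label{L7}
A phase makes at most $128sL^4$ queries. If $s\ge6R(F_S)$, then on every input the expected fraction of the unsettled rules that remain unsettled after the phase is at most $1/2$.
\end{lemma}

\begin{proof}
Each query in (i) reduces the total weight by at least $1/H$, so a stage has at most $H$ of them. It has fewer than $T$ queries in (iii). A condition on $a$ has price at least $1/W_\lambda(a)$. Hence, in step 3, summing over the unknown attributes of the candidates,
\[
\sum_a\frac{W_{\lambda'}(a)}{W_\lambda(a)}\le\sum_\sigma\lambda(\sigma)\pi_\lambda(r_\sigma)\le H .
\]
So this step makes at most $2H$ queries. The phase makes at most $L(T+3H)\le2LT=128sL^4$ queries.

Now let $s\ge6R(F_S)$, fix an input, and put $\varepsilon=1/(4L)$. We bound two kinds of loss of weight.

First, in (ii) the set $\Delta$ of decisions with positive weight and no candidate has weight less than $\varepsilon$. Suppose otherwise. Let $S_\Delta$ consist of all rules with decisions in $\Delta$. The value of $F_S$ determines the value of $f_{S_\Delta,V}$, so $z(S_\Delta,V)\le s$ by Lemma \ref{L1}. Let $\mu$ be the normalized restriction of $\lambda$ to $S_\Delta$. Then $\lambda\ge\varepsilon\mu$, and so $\pi_\lambda\le4L\pi_\mu$. Lemma \ref{L3}(b), applied to $S_\Delta$, gives an unknown attribute or an alive rule of $S_\Delta$ with $\pi_\lambda\le16sL^2=H$. The former contradicts (i), and the latter contradicts the choice of $\Delta$.

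Second, let $b_t$ be the total weight of the decisions whose candidates at iteration $t$ are not realizable. Each such candidate has a false open condition $e$, and testing $e$ removes weight at least $1/\pi_\lambda(e)$. So (iii) removes expected weight at least $b_t/H$. Imagine that $T$ complete iterations are performed. They remove weight at most $1$, whence $\sum_{t<T}\mathbb E\,b_t\le H$. The actual loop is this process stopped at an independent uniform time. Therefore $\mathbb E\,b_\tau\le H/T=\varepsilon$.

Consider the time from the end of step 2 of the first stage onward. Weight is lost only when a decision has no candidate in step 3, or when a candidate adopted in step 3 is later rejected. By the two bounds above, the expected total loss is at most $2\varepsilon L=1/2$.

After stage $j$, every unknown attribute has $W_\lambda(a)\le2^{-j}$. Every positive weight is at least $1/m>2^{-L}$. So at the end of the phase every rule of positive weight is confirmed. Take a rule that is still unsettled. It was never rejected, so it had its initial weight at the end of step 2 of the first stage. Its decision has weight zero at the end of the phase. The weight of a decision never increases, so the fraction of such rules is at most the total loss just estimated.
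\end{proof}

\emph{Algorithm $\mathcal A_3$.} For $s=1,2,4,\ldots$, run $L$ phases with parameter $s$. Stop as soon as all rules are settled. If $s$ exceeds $n(S)$, query all attributes instead.

\begin{lemma}\label{L8}
The algorithm $\mathcal A_3$ runs in polynomial time and always solves $EAD(S)$. On every input, its expected number of queries is $O(L^5R(F_S))$.
\end{lemma}

\begin{proof}
The first statement is immediate. If $R(F_S)=0$, then $F_S$ is constant. Considering the input $(\ast,\ldots,\ast)$, we see that every decision has a rule without conditions, and no query is made.

Otherwise, let $s_0$ be the least power of two with $s_0\ge6R(F_S)$. By Lemma \ref{L7}, the work with parameter $s$ costs at most $128sL^5$ queries. For $s\ge s_0$, it leaves an unsettled rule with probability at most $m2^{-L}\le1/4$. The expected total is at most $128L^5\big(2s_0+\sum_{i\ge1}4^{-i}2^is_0\big)=O(L^5R(F_S))$.
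\end{proof}

\subsection{Theorems on Upper Bounds}

\begin{theorem}\label{T1}
Let $S$ be a system of $m$ rules and $L=\lceil\log_2(4m)\rceil$. The polynomial-time algorithms $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3$ have the following properties.

(a) The deterministic algorithm $\mathcal A_1$ models a tree that solves $ESR(S)$ and has depth at most
\[
24L^2R(f_{S,EV(S)})\le24L^2h_{ESR}(S).
\]

(b) For every domain $V$ and every input without realizable rules, the randomized algorithm $\mathcal A_2$ rejects all rules with at most $36L^2R(f_{S,V})$ queries in expectation.

(c) On every input, the randomized algorithm $\mathcal A_3$ solves $EAD(S)$ without error, with $O(L^5R(F_S))$, and hence $O(L^5h_{EAD}(S))$, queries in expectation.
\end{theorem}

\begin{proof}
If $f_{S,EV(S)}$ is constant, then $S$ has a rule without conditions, and $\mathcal A_1$ makes no queries. In (b), the function is not constant. The statements now follow from Lemmas \ref{L1}, \ref{L5}, \ref{L6} and \ref{L8}.
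\end{proof}

\begin{remark}
Let the rules be ordered, and suppose that the first realizable rule is required on $EV(S)$. Binary search over initial segments uses at most $L$ runs of $\mathcal A_1$. A tree that finds the first realizable rule computes $f_{S',EV(S)}$ for every initial segment $S'$. So this problem is solved deterministically within a factor $24L^3$ of the minimum depth.
\end{remark}

\begin{theorem}\label{T2}
Let $f$ be a nonconstant Boolean function that has a DNF with $m$ terms or a CNF with $m$ clauses, and let $L=\lceil\log_2(4m)\rceil$. Then

(a) $R(f)=O(L^2Q(f)^2)$, and this bound is attained with one-sided error.

(b) If the formula is monotone, then $D(f)\le24L^2R(f)$ and $D(f)=O(L^2Q(f)^2)$.
\end{theorem}

\begin{proof}
Passing to the dual function if necessary, we may assume that the formula is a DNF $S$. Put $z=z(S,\{0,1\}^n)$. For (a), run $\mathcal A_2$, and answer $1$ if it needs more than $18zL^2$ queries. There is no error when $f(x)=1$. When $f(x)=0$, the error is at most $1/3$ by Lemma \ref{L6} and Markov's inequality. Together with Lemma \ref{L1}, this gives
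\[
z/6\le R(f)\le18zL^2,
\]
and Lemma \ref{L2} completes (a). Part (b) follows from Lemmas \ref{L1}, \ref{L2} and \ref{L5}.
\end{proof}

\begin{remark}
Counting the exceptional rounds in Lemma \ref{L6} by disjoint sensitive blocks is the classical argument of \cite{BBCMW,Nisan}. There, each round reads a whole certificate. Here a round costs $O(\log m)$ queries in expectation, however long the rule is.
\end{remark}

\section{Lower Bounds\label{S5}}

We show two limits of Theorem \ref{T1}(a). The first concerns the comparison with randomized trees, and the second concerns the need for the value $\ast$. Both rest on known constructions.

\begin{lemma}\label{L9}
For every $c\in(0,1)$, the ratio $h_{ESR}(S)/\big(L^cR(f_{S,EV(S)})\big)$ is unbounded over systems with nonconstant $f_{S,EV(S)}$.
\end{lemma}

\begin{proof}
We use the pointer function $f_{2p,p}$ of \cite[Section 3]{ABBLSS}. Its input is a table with $2p$ rows and $p$ columns. Each cell holds a bit and three pointers, so the alphabet has size $p^{O(1)}$. For large $p$, this function has $D\ge p^2$ and $R\le p\log^{O(1)}p$.

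By its definition, every positive input has a certificate of $O(p)$ cells. The certificate consists of a column whose bits are all $1$ and a binary tree of pointers whose leaves point back to this column. None of these cells holds the symbol $(0,\bot,\bot,\bot)$, where $\bot$ is the null pointer. Let $S$ consist of all these certificates. Then $L=O(p\log p)$. Every symbol outside $V_S(a)$ acts as $\ast$, and such a symbol exists for each cell $a$. Hence $f_{S,EV(S)}$ has the same query complexities as $f_{2p,p}$, and the ratio is at least $p^{1-c}/\log^{O(1)}p$.
\end{proof}

Let $\varphi$ be a 3-CNF on $p$ variables with at least one clause, and let $N$ be a positive integer. We define a system $S(\varphi,N)$ in which all decisions are equal. There are layers $0,\ldots,p$, each with $N$ nodes. A node $v$ of layer $i$ has binary attributes $b_{v,1},\ldots,b_{v,i}$, which form its \emph{label}. If $i<p$, it also has attributes $c_{v,0}$ and $c_{v,1}$, whose values are nodes of layer $i+1$. If $i=p$, it has an attribute $d_v$, whose values are clauses of $\varphi$. The left-hand sides of the rules are as follows.

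\begin{itemize}
\item $(c_{v,\beta}=u)\wedge(b_{u,i+1}=1-\beta)$, for $v$ in layer $i<p$, $u$ in layer $i+1$, and $\beta\in\{0,1\}$.
\item $(c_{v,\beta}=u)\wedge(b_{v,j}=\gamma)\wedge(b_{u,j}=1-\gamma)$, for the same $v,u,\beta$, all $j\le i$, and $\gamma\in\{0,1\}$.
\item $(d_v=B)\wedge(b_{v,j}=\gamma)$, for $v$ in layer $p$, whenever the value $\gamma$ of the $j$th variable satisfies the clause $B$.
\end{itemize}

All the values described occur in the rules. The number of attributes is at most $(p+1)(p+2)N\le6p^2N$.

\begin{lemma}\label{L10}
Let $S=S(\varphi,N)$.

(a) If $\varphi$ is satisfiable, then $h_{SR}(S)\le6p^2$.

(b) There is a polynomial-time procedure that answers any $N-1$ adaptively chosen queries consistently with an input from $V(S)$, unless it finds a satisfying assignment of $\varphi$. Its answers never solve $SR(S)$.
\end{lemma}

\begin{proof}
(a) Let $(\beta_1,\ldots,\beta_p)$ satisfy $\varphi$. Start at any node of layer $0$. At a node $v$ of layer $i$, query all its attributes and, if $i<p$, move to $c_{v,\beta_{i+1}}$. If no rule of the first two kinds is confirmed, then the label of the last node $v$ is $(\beta_1,\ldots,\beta_p)$. It satisfies the clause $d_v$, so a rule of the third kind is confirmed.

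(b) The procedure assigns labels when they are needed. When an attribute of an unlabeled node is queried, the node first receives the all-zero label. Queries to $b_{v,j}$ are answered from the label, and repeated queries get their earlier answers. A new query to $c_{v,\beta}$ is answered with an unlabeled node of the next layer. That node receives the label of $v$ followed by $\beta$. A query to $d_v$ is answered with a clause falsified by the label of $v$. If there is no such clause, a satisfying assignment has been found.

No rule is ever confirmed. Each query labels at most one node in each layer. So during $N-1$ queries every layer keeps an unlabeled node. The rules of the third kind for an unlabeled node of layer $p$ are alive.
\end{proof}

\begin{theorem}\label{T3}
(a) In the bound $h_{ESR}(S)=O(L^2R(f_{S,EV(S)}))$, the exponent $2$ cannot be replaced by a number less than $1$.

(b) Let $C\in\{SR,AD\}$, $c>0$ and $0<\varepsilon<1$. Suppose that a deterministic polynomial-time algorithm models, for every $S$, a tree that solves $C(S)$ and has depth at most $h_C(S)^c\,n(S)^{1-\varepsilon}$. Then $\mathrm{P}=\mathrm{NP}$.
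\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{L9}. For (b), fix an integer $k>(c+1)/\varepsilon$, and put $N=(6p^2)^k$ and $S=S(\varphi,N)$. The problems $SR(S)$ and $AD(S)$ coincide. Run the algorithm against the procedure of Lemma \ref{L10}(b) for at most $N-1$ queries. If $\varphi$ is satisfiable, then the depth of the modeled tree is at most $(6p^2)^c(6p^2N)^{1-\varepsilon}<N$. The answers of the procedure never solve the problem, so the procedure must find a satisfying assignment. This decides satisfiability in polynomial time.
\end{proof}

\begin{remark}
The system $S(\varphi,N)$ is a simplified form of the refutation formulas of Atserias and M\"uller \cite{AM}; see also \cite{dRGNPRS}. The idea of following a satisfying assignment through a purported refutation is taken from there. We only adapt it to algorithms that build a single path.
\end{remark}

\section{Conclusion\label{S6}}

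For all three extended problems, queries can be chosen in polynomial time with polylogarithmic overhead. Our algorithm is deterministic for $ESR$ and zero-error randomized for $EAD$ and $EAR$. On arbitrary domains, the absence of realizable rules can be certified with the same kind of expected overhead, whereas the problems $SR$ and $AD$ are hard to approximate deterministically. The parameter $z$ determines the randomized query complexity of every nonconstant DNF up to a factor $O(\log^2m)$.

Several questions are not settled here. We do not know whether $\mathcal A_2$ and $\mathcal A_3$ can be made deterministic with polylogarithmic overhead. The best exponent in Theorem \ref{T3}(a) lies between $1$ and $2$. Finally, we have no lower bound on the ratio that polynomial-time algorithms for $ESR$ can achieve against deterministic trees.

\end{document}
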